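\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Exc}{\mathcal{E}_{1,T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Minimax Lower Bound in\\ Supervised Outlier Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers are hard to collect, so a detector is often trained in part on outliers from a related source. Kalan and Kpotufe determined how much such data can help, through a minimax lower bound for Neyman-Pearson classification over any class of finite VC dimension at least $3$. Their proof has three parts and relies on a Gilbert-Varshamov packing, Kullback-Leibler estimates, a Fano-type theorem and Le Cam's method. We show that none of these tools is needed.
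\begin{itemize}
\item We give a self-contained proof of about one page that treats all dimensions at once. On the hard distributions, the error of a classifier is an affine function of a vector parameter. The transfer condition is then one application of convexity, and the statistical bound is one application of Cauchy-Schwarz.
\item The same computation gives explicit constants. It also shows that, except with probability exponentially small in the VC dimension, a learner must either violate the Type-I constraint or incur an error of the minimax order.
\end{itemize}
\end{abstract}

\section{Introduction}

In fraud detection, malware detection and medical screening, normal examples are plentiful and abnormal ones are few. Average accuracy says little in such tasks. One instead fixes a tolerable rate $\alpha$ of false alarms and solves the \emph{Neyman-Pearson classification} problem:
\begin{align*}
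&\text{among the rules in a class $\Hyp$ that flag at most a fraction $\alpha$ of the normal population,}\\
&\text{find one that misses the fewest outliers.}
\end{align*}
When few outliers of the \emph{target} kind have been observed, it is natural to add outliers from a related \emph{source}, and to ask what they are worth.

\citet{KK} answered this question. Suppose that $\Hyp$ has VC dimension $d$ and that the learner sees $n_S$ source and $n_T$ target outliers. Their main theorem says that, in the worst case, every learner has target excess error of order at least
\begin{equation}\label{rate}
\psi\doteq\min\Big\{\Delta+\Big(\frac{d}{n_S}\Big)^{\frac1{2\rho}},\ \Big(\frac{d}{n_T}\Big)^{\frac12}\Big\}.
\end{equation}
Here $\Delta$ bounds the target excess error of the best source rule, and the \emph{outlier transfer exponent} $\rho$ describes how source accuracy converts into target accuracy. They also show, by a brief uniform convergence argument, that an adaptive procedure attains this rate up to logarithmic factors. The lower bound is the laborious half, and our purpose is to prove it simply. It is restated as Theorem~\ref{main}, and Section~\ref{sec:proof} contains the entire proof.

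We keep their hard distributions and change the analysis. First, we name the shattered points that carry the outliers $\pm e_1,\dots,\pm e_m\in\mathbb{R}^m$. A classifier then matters only through the \emph{number} and the \emph{sum} of the points it flags, and all excess errors are given by one formula. By convexity, this formula yields the transfer exponent $\rho$ whether or not source and target prefer the same points. The terms $\Delta$ and $(d/n_S)^{1/(2\rho)}$ can therefore be handled together.

Second, the formula shows that a good learner must produce a sum that correlates with a hidden vector of signs. We bound this correlation directly (Lemma~\ref{corr}), without reducing to a testing problem. There is thus no packing to build, and no reason to separate small from large $d$. Outputs that violate the Type-I constraint are simply assigned the sum $0$.

\subsection{Related Work}

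Learning under a Neyman-Pearson constraint was studied by \citet{cannon} and \citet{scottnowak}, and its distribution-free rates without transfer were characterized by \citet{KKfree}. Consistency under a change of distribution is due to \citet{scott}. Transfer exponents come from the work of \citet{HK} on balanced classification.

The closest work is the original proof \citep[Section 5 and Appendix C]{KK}, from which we take the paired points, the biases $\epsilon$ and $\epsilon^\rho$, and the use of a fixed source for the term $\Delta$. That proof treats $d\ge17$ with a Gilbert-Varshamov packing and a multiple-hypothesis theorem of \citet{tsybakov}, treats $3\le d\le16$ with Le Cam's method, and repeats the argument on a further family for $\Delta$. Its check of the transfer condition splits again according to the Type-I error of the classifier. Later papers \citep{KNK,KDNK} develop procedures and upper bounds for surrogate losses and for shifts in the common class. We know of no other proof of the lower bound.

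On the side of technique, averaging over a cube of signs goes back to \citet{assouad}, and is used for transfer learning by \citet{reeve}. Packings are also avoided by \citet{duchi}. Comparison with a single experiment in which parameter and data are independent underlies the risk bounds of \citet{chen}, \citet{VJ} and \citet{esposito}; Venkataramanan and Johnson use it to obtain error probabilities tending to one. \citet{russo} control the mean of a selected sub-Gaussian statistic by a similar change of measure. Lemma~\ref{corr} is an elementary instance of these ideas, and we claim no novelty for the principle. Our contribution is the short route from the transfer problem to that lemma.

\section{Setup}

We use the setting and notation of \citet{KK}.

\subsection{Neyman-Pearson Classification}

Let $\Hyp$ be a class of measurable $0$-$1$ functions on a measurable space $\mathcal X$, with finite VC dimension $d$. Given a common-class distribution $\mu_0$ and an outlier distribution $\mu_1$, the \emph{Type-I} and \emph{Type-II} errors of $h$ are
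\[
R_{\mu_0}(h)=\mu_0(h=1),\qquad R_{\mu_1}(h)=\mu_1(h=0).
\]
For a level $\alpha>0$, a \emph{solution} of the problem $(\mu_0,\mu_1,\alpha)$ is a minimizer of $R_{\mu_1}$ over $\{h\in\Hyp:R_{\mu_0}(h)\le\alpha\}$.

\subsection{Transfer Learning Setup}

\noindent{\bf Population Setup.} There is one common class $\mu_0$, a source $\mu_{1,S}$ and a target $\mu_{1,T}$. We write $h^*_{S,\alpha}$ and $h^*_{T,\alpha}$ for solutions of the two resulting problems, which are assumed to exist. If the source problem has several, $h^*_{S,\alpha}$ is one with the largest target Type-II error. Let $p_0,p_{1,S},p_{1,T}$ be densities with respect to a common dominating measure.

\begin{definition}
The level $\alpha$ is \emph{achievable} if $\mu_0(p_{1,S}/p_0\ge\lambda)=\mu_0(p_{1,T}/p_0\ge\lambda')=\alpha$ for some $\lambda,\lambda'$.
\end{definition}

\noindent{\bf Finite-Sample Setup.} A learner, possibly randomized, maps independent i.i.d.\ samples of sizes $n_0,n_S,n_T\ge0$ from $\mu_0,\mu_{1,S},\mu_{1,T}$ to a classifier $\hat h$. With $[u]_+=\max\{0,u\}$, its \emph{target excess error} is
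\[
\Exc(\hat h)=\big[R_{\mu_{1,T}}(\hat h)-R_{\mu_{1,T}}(h^*_{T,\alpha})\big]_+ .
\]
In \eqref{rate} we read $d/0$ as $\infty$.

\section{Finite-Sample Results}

\subsection{Outlier Transfer Exponent}

\begin{definition}[Outlier transfer exponent]
The triplet $(\mu_0,\mu_{1,S},\mu_{1,T})$ has \emph{exponent} $\rho$ with \emph{coefficient} $C$ at radius $r>0$ if every $h\in\Hyp$ with $R_{\mu_0}(h)\le\alpha+r$ satisfies
\begin{equation}\label{transfer}
\big[R_{\mu_{1,T}}(h)-R_{\mu_{1,T}}(h^*_{S,\alpha})\big]_+^{\rho}\le C\,\big[R_{\mu_{1,S}}(h)-R_{\mu_{1,S}}(h^*_{S,\alpha})\big]_+ .
\end{equation}
\end{definition}

\subsection{Minimax Lower Bound}

\begin{definition}[Distributions and learners]
The class $\F_{\Hyp}(\rho,\alpha,C,\Delta)$ consists of the triplets for which $\alpha$ is achievable, $\Exc(h^*_{S,\alpha})\le\Delta$, and there is an exponent at most $\rho$ with coefficient at most $C$ at every radius $0<r<2\alpha/d$.

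Call $h\in\Hyp$ \emph{feasible} if $R_{\mu_0}(h)\le\alpha+2\alpha/d$. A \emph{$\delta_0$-learner} for the class is a learner whose output is feasible with probability at least $1-\delta_0$ under each triplet in the class.
\end{definition}

The following is Theorem 4.4 of \citet{KK}, with an explicit constant.

\begin{theorem}[Minimax lower bound]\label{main}
Let $d\ge3$, $0<\alpha<\frac12$, $\rho\ge1$, $0\le\Delta\le1$ and $0\le\delta_0<1$, and suppose that the rate \eqref{rate} satisfies $\psi\le2$. Then every $\delta_0$-learner $\hat h$ for $\F=\F_{\Hyp}(\rho,\alpha,1,\Delta)$ satisfies
\[
\sup_{\F}\ \E\big[\Exc(\hat h)\big]\ \ge\ \frac{(1-\delta_0)^2}{64}\cdot\psi .
\]
\end{theorem}

\begin{remark}\label{rem:delta}
For $\delta_0\le\frac12$ this gives the numerical constant $1/256$. The original statement does not display a dependence on $\delta_0$; its proof absorbs a factor $1-\delta_0$ into the constant. Some dependence is necessary as $\delta_0\to1$, as we show in Appendix~\ref{app:delta}.
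\end{remark}

\begin{remark}
The proof uses a single $\mu_0$ and never uses that $\hat h\in\Hyp$. The bound therefore also holds for improper learners that know $\mu_0$, $\rho$ and $\Delta$.
\end{remark}

Two bounds in probability follow from the same proof (Appendix~\ref{app:tail}). The first is Theorem 5.1 of \citet{KK}. The second improves on it for large $d$.

\begin{proposition}\label{tail}
In the setting of Theorem~\ref{main},
\[
\sup_{\F}\Prob\Big(\Exc(\hat h)>\frac{(1-\delta_0)\psi}{128}\Big)\ge\frac{1-\delta_0}{8}
\qquad\text{and}\qquad
\sup_{\F}\Prob\Big(\Exc(\hat h)>\frac{\psi}{128}\Big)\ge1-\delta_0-e^{-d/128}.
\]
\end{proposition}

\subsection{Adaptive Rates}

For completeness we recall why $\psi$ is the right rate. The procedure and the argument are those of \citet[Theorem 4.6]{KK}, condensed, and are not used elsewhere in this paper.

Write $\hat R$ for empirical errors, set to $0$ on an empty sample, and fix tolerances $u_0,u_S,u_T>0$. Let $\hat h_S$ and $\hat h_T$ minimize $\hat R_{\mu_{1,S}}$ and $\hat R_{\mu_{1,T}}$ over $\hat\Hyp_0=\{h\in\Hyp:\hat R_{\mu_0}(h)\le\alpha+u_0\}$. Return $\hat h=\hat h_S$ if $\hat R_{\mu_{1,T}}(\hat h_S)\le\hat R_{\mu_{1,T}}(\hat h_T)+2u_T$, and $\hat h=\hat h_T$ otherwise.

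\begin{proposition}
Suppose that \eqref{transfer} holds at radius $2u_0$. On the event that the three empirical errors are within $u_0,u_S,u_T$ of the respective true errors, uniformly over $\Hyp$,
\[
R_{\mu_0}(\hat h)\le\alpha+2u_0,\qquad \Exc(\hat h)\le\min\big\{\Exc(h^*_{S,\alpha})+(2Cu_S)^{1/\rho},\ 4u_T\big\}.
\]
\end{proposition}

\begin{proof}
The set $\hat\Hyp_0$ contains $h^*_{S,\alpha}$ and $h^*_{T,\alpha}$, and its members have Type-I error at most $\alpha+2u_0$. From $\hat R_{\mu_{1,T}}(\hat h)\le\hat R_{\mu_{1,T}}(h^*_{T,\alpha})+2u_T$ we get the bound $4u_T$. The rule rejects $\hat h_S$ only when $\hat h_T$ has smaller true target error, so $R_{\mu_{1,T}}(\hat h)\le R_{\mu_{1,T}}(\hat h_S)$. Since $R_{\mu_{1,S}}(\hat h_S)-R_{\mu_{1,S}}(h^*_{S,\alpha})\le2u_S$, the other bound follows from \eqref{transfer}.
\end{proof}

Under the usual measurability conditions, the uniform deviation on a sample of size $n$ is at most $K\sqrt{(d+\log(1/\delta))/n}$ with probability at least $1-\delta$, for a universal constant $K$ \citep[Theorem 6.8]{SB}. With these tolerances and fixed $\delta$, the excess error over $\F$ is of order at most $\psi$ once $n_0$ is large enough that $u_0<\alpha/d$.

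\section{Proof of Theorem \ref{main} (Minimax Lower Bound)}\label{sec:proof}

Let $m=\lfloor(d-1)/2\rfloor\ge1$, so that $2m<d\le4m$. Take $2m+1$ points shattered by $\Hyp$ and name them $0,\pm e_1,\dots,\pm e_m$, where the $e_i$ are the standard basis of $\mathbb{R}^m$. Put $B=\{\pm e_1,\dots,\pm e_m\}$. For $\theta\in[-1,1]^m$ define distributions on these points by
\[
\mu_0(x)=\frac{\alpha}{m},\quad P_\theta(x)=\frac{1+\ip{\theta}{x}}{2m}\quad(x\in B),
\qquad \mu_0(0)=1-2\alpha,\quad P_\theta(0)=0 .
\]
The only statistical fact we need is that samples with small biases say little about the signs of those biases.

\begin{lemma}\label{corr}
Let $\sigma$ be uniform on $\{\pm1\}^m$. Given $\sigma$, let $X_1,\dots,X_N$ be independent with $X_j\sim P_{t_j\sigma}$, where $t_j\in[0,1]$ and $\sum_jt_j^2\le2\gamma^2m$ for some $\gamma>0$. Let $w\in[-1,1]^m$ be a function of the $X_j$ and of a random variable $U$ independent of $(\sigma,X_1,\dots,X_N)$. Then
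\[
\E\,e^{\gamma\ip{\sigma}{w}}\le e^{2\gamma^2m}\qquad\text{and}\qquad\E\ip{\sigma}{w}\le2\gamma m .
\]
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the experiment in which the $X_j$ are instead i.i.d.\ uniform on $B$ and independent of $(\sigma,U)$. Relative to it, the true experiment has density $L=\prod_j(1+t_j\ip{\sigma}{X_j})$. Under $\E_0$ the $\ip{\sigma}{X_j}$ are independent fair signs, and $\sigma$ is independent of $w$. Using $1+u\le e^u$ and $\cosh u\le e^{u^2/2}$,
\[
\E_0L^2=\prod_j(1+t_j^2)\le e^{2\gamma^2m},\qquad
\E_0\,e^{2\gamma\ip{\sigma}{w}}=\E_0\prod_i\cosh(2\gamma w_i)\le e^{2\gamma^2m}.
\]
By Cauchy-Schwarz, $\E\,e^{\gamma\ip{\sigma}{w}}=\E_0[Le^{\gamma\ip{\sigma}{w}}]\le e^{2\gamma^2m}$. Jensen's inequality gives the second claim.
\end{proof}

\noindent{\bf A formula for the excess error.} For a classifier $h$, let
\[
|h|=\sum_{x\in B}h(x),\qquad v(h)=\sum_{x\in B}h(x)\,x\ \in\{-1,0,1\}^m .
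\]
Since $2\alpha/d<\alpha/m$, every feasible $h$ has $|h|\le m$. For $\tau\in\{\pm1\}^m$, choose $h_\tau\in\Hyp$ equal to $1$ on $\tau_1e_1,\dots,\tau_me_m$ and to $0$ on the other $m+1$ points. Then $R_{\mu_0}(h_\tau)=\alpha$, $|h_\tau|=m$ and $v(h_\tau)=\tau$. As $P_\theta(h=1)=(|h|+\ip{\theta}{v(h)})/(2m)$,
\begin{equation}\label{formula}
R_{P_\theta}(h)-R_{P_\theta}(h_\tau)=\frac{m-|h|}{2m}+\frac{\ip{\theta}{\tau-v(h)}}{2m}.
\end{equation}
Take $\theta=t\tau$ with $0<t\le1$, and $h$ feasible. The first term is nonnegative. The second equals $t\|\tau-v(h)\|_1/(2m)$, which is positive unless $h=h_\tau$ on $B$. So $h_\tau$ solves $(\mu_0,P_{t\tau},\alpha)$, and every solution agrees with it on $B$. Also, the ratio $P_{t\tau}/\mu_0$ is largest exactly at the points $\tau_ie_i$, which thus form a level set of $\mu_0$-mass $\alpha$.

\medskip
\noindent{\bf The transfer condition.} For $0<\epsilon\le1$ and \emph{any} $\sigma,\tau\in\{\pm1\}^m$, set
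\[
\mu_{1,S}=P_{\epsilon^\rho\tau},\qquad\mu_{1,T}=P_{\epsilon\sigma}.
\]
By the previous paragraph, $\alpha$ is achievable and we may take $h^*_{S,\alpha}=h_\tau$ and $h^*_{T,\alpha}=h_\sigma$. For feasible $h$ put $a=(m-|h|)/(2m)$ and $b=\|\tau-v(h)\|_1/(2m)$. Then $a,b\ge0$, and $a+b\le1$ because $\|v(h)\|_1\le|h|$. By \eqref{formula}, the error of $h$ minus that of $h_\tau$ equals $a+b\epsilon^\rho$ on the source and is at most $a+b\epsilon$ on the target. Convexity of $u\mapsto u^\rho$, at the points $1,\epsilon,0$ with weights $a,b,1-a-b$, gives
\[
(a+b\epsilon)^\rho\le a+b\epsilon^\rho .
\]
Hence \eqref{transfer} holds with $C=1$ for all feasible $h$. Finally, \eqref{formula} gives $\Exc(h_\tau)=\epsilon\|\sigma-\tau\|_1/(2m)\le\epsilon$. Therefore
\begin{equation}\label{member}
(\mu_0,\mu_{1,S},\mu_{1,T})\in\F\qquad\text{whenever $\epsilon\le\Delta$ or $\tau=\sigma$.}
\end{equation}

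\noindent{\bf Choice of parameters.} Fix $0<\gamma\le1$, let $\epsilon=\gamma\psi/4\in(0,\frac12]$, and draw $\sigma$ uniformly. The target sample has $n_T\epsilon^2\le\gamma^2d/16$. Write $s=(d/n_S)^{1/(2\rho)}$.
\begin{itemize}
\item If $s\le\Delta$, then $\epsilon\le\Delta$. Take $\tau=(1,\dots,1)$, so that the source sample is independent of $\sigma$.
\item If $s>\Delta$, then $\epsilon\le\gamma s/2$. Take $\tau=\sigma$; the source sample has $n_S\epsilon^{2\rho}\le(\gamma/2)^{2\rho}d\le\gamma^2d/4$.
\end{itemize}
Either way the triplet lies in $\F$ for every $\sigma$, by \eqref{member}. Let the $X_j$ be the observations whose law depends on $\sigma$, and let $U$ collect the other observations and the learner's randomness. Then $\sum_jt_j^2\le5\gamma^2d/16\le2\gamma^2m$, as Lemma~\ref{corr} requires.

\medskip
\noindent{\bf Conclusion.} Let $V$ be the event that $\hat h$ is feasible, so $\Prob(V)\ge1-\delta_0$, and put $w=v(\hat h)\ind_V$. Since $\mu_0$ is fixed, $w$ is determined by $\hat h$, hence by the $X_j$ and $U$. On $V$, apply \eqref{formula} with $\theta=\epsilon\sigma$ and reference classifier $h_\sigma$, and drop the first term. This gives
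\begin{equation}\label{pointwise}
\Exc(\hat h)\ge\frac{\epsilon}{2}\,W,\qquad W\doteq\ind_V-\frac{\ip{\sigma}{w}}{m},
\end{equation}
which also holds off $V$, where $W=0$. By Lemma~\ref{corr}, $\E W\ge\Prob(V)-2\gamma$. Choose $\gamma=(1-\delta_0)/4$. The supremum over $\F$ is at least the average over $\sigma$, so
\[
\sup_{\F}\ \E\big[\Exc(\hat h)\big]\ \ge\ \frac{\epsilon}{2}\cdot\frac{1-\delta_0}{2}\ =\ \frac{(1-\delta_0)^2}{64}\cdot\psi .
\]
This proves Theorem~\ref{main}.\qed

\appendix

\section{Appendix A (Bounds in Probability)}\label{app:tail}

\begin{proof}[Proof of Proposition~\ref{tail}]
We use \eqref{pointwise}, which holds for every $0<\gamma\le1$ with $\epsilon=\gamma\psi/4$. It suffices to bound probabilities averaged over $\sigma$.

Take $\gamma=(1-\delta_0)/4$. Since $W\le2$, and $W=0$ off $V$, we have $W\le\frac14\ind_V+2\cdot\ind_{\{W>1/4\}}$. Together with $\E W\ge\Prob(V)-2\gamma$, this gives
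\[
2\,\Prob\big(W>\tfrac14\big)\ge\tfrac34\Prob(V)-2\gamma\ge\tfrac14(1-\delta_0).
\]
When $W>\frac14$ we have $\Exc(\hat h)>\epsilon/8=(1-\delta_0)\psi/128$. This proves the first bound.

Now take $\gamma=\frac18$. By Lemma~\ref{corr} and Markov's inequality,
\[
\Prob\big(\ip{\sigma}{w}\ge m/2\big)\le e^{2\gamma^2m-\gamma m/2}=e^{-m/32}\le e^{-d/128}.
\]
If $V$ occurs and $\ip{\sigma}{w}<m/2$, then $W>\frac12$ and $\Exc(\hat h)>\epsilon/4=\psi/128$. This proves the second bound.
\end{proof}

\section{Appendix B (Dependence on $\delta_0$)}\label{app:delta}

We justify Remark~\ref{rem:delta}: no single positive constant works in Theorem~\ref{main} for all $\delta_0<1$, even for deterministic learners.

Let $\mathcal X$ have three points, let $\Hyp$ contain all eight classifiers, and take $n_T=3$ and $\Delta=1$, so that $\psi=1$. Consider the learner that returns $h\equiv0$ if its $n_0\ge1$ common-class observations all coincide, and $h\equiv1$ otherwise. The first output is feasible and has probability $q=\sum_x\mu_0(x)^{n_0}\ge3^{-n_0}$, so this is a $\delta_0$-learner with $\delta_0=1-3^{-n_0}$. The second output has no excess error. By achievability, some set has $\mu_0$-mass $\alpha<\frac12$, so every point has mass at most $1-\alpha$. The expected excess error is therefore at most $q\le(1-\alpha)^{n_0-1}$ throughout $\F$, and this tends to $0$ as $n_0\to\infty$.

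\begin{remark}
The factor $1-\delta_0$ in \citet[Appendix C.1]{KK} comes from applying the testing bound conditionally on $V$. We avoid that step because $V$ may depend on the outlier samples, whose law then changes under conditioning. If $V$ depends only on the common-class sample and the learner's randomness, conditioning is harmless, and our proof with $\gamma=\frac14$ gives the bound $(1-\delta_0)\psi/64$. For arbitrary $V$, Proposition~\ref{tail} gives $(1-\delta_0)\psi/256$ whenever $1-\delta_0\ge2e^{-d/128}$.
\end{remark}

\end{document}
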